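# Worst-case quality of the warm-started Scholtes scheme for decoupled agents with terminal complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider $N$ linear-quadratic agents, each with one affine terminal gap function, which interact only through complementarity constraints on the edges of a graph. We ask how good the point is that Scholtes' relaxation scheme finds when its stationary points are followed continuously from the solution of the convex relaxation. Costs are measured in excess of the value of this relaxation. If each constraint is scaled by its initial violation, then the paths of the scheme correspond bijectively to the half-integral solutions of the fractional vertex cover problem. Every such path ends within a factor 2 of the optimum, and on bipartite graphs every path of local minimizers ends in a global solution. Without scaling, the worst-case factor is $(\frac14+o(1))\ln N$ for agents which differ only in their targets, and at least $N-1$ for general agents.

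**Keywords** Approximation ratio · Complementarity-constrained programming · Optimal control · Relaxation · Vertex cover

**Mathematics Subject Classification** 49M20 · 90C33 · 90C59

## 1 Introduction

Let $\Gamma=(\mathcal V,\mathcal E)$ be a graph on $N$ vertices, called agents, and let $I:=(0,T)$ with $T>0$. We study the *multi-agent control problem with terminal complementarity constraints*

$$
\begin{aligned}
\textstyle\sum_{i\in\mathcal V}J_i(x_i,u_i)&\to\min_{x,u}\\
\dot x_i-\mathbf A_ix_i-\mathbf B_iu_i&=0 &&\text{a.e. on } I,\ i\in\mathcal V\\
x_i(0)=0,\quad \mathbf D_ix_i(T)&=0 && i\in\mathcal V\\
0\le G_i(x_i(T))\perp G_j(x_j(T))&\ge0 && ij\in\mathcal E .
\end{aligned}\tag{MAC}
$$

Here, $x_i\in H^1(I)^{n_i}$ and $u_i\in L^2(I)^{m_i}$ are the state and the control of agent $i$. Its *gap function* $G_i(\xi):=\beta_i+\mathbf g_i^\top\xi$ is affine, and its cost is

$$J_i(x_i,u_i):=\tfrac12\|x_i-\mathbf x_{\mathrm d,i}\|_{L^2}^2+\tfrac{\sigma_i}2\|u_i-\mathbf u_{\mathrm d,i}\|_{L^2}^2 .$$

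Thus, at least one of any two adjacent agents has to close its gap at time $T$. Let $c_i$ be the gap that agent $i$ leaves when it minimizes $J_i$ subject to its own equality constraints only. The following assumption is in force throughout.

**Assumption 1.1** The graph $\Gamma$ is simple and has no isolated vertices. For all $i\in\mathcal V$, the pair $(\mathbf A_i,\mathbf B_i)$ is controllable, $\mathbf g_i$ does not lie in the row space of $\mathbf D_i$, the targets $\mathbf x_{\mathrm d,i}$ and $\mathbf u_{\mathrm d,i}$ are square integrable, $\sigma_i>0$, and $c_i>0$.

Dropping the orthogonality requirement from (MAC) leaves a convex problem. By the *excess cost* of a point, we mean its objective value minus the optimal value of this convex problem.

Problem (MAC) belongs to the class investigated by Benita and Mehlitz in [1,2]. In [2], they treat this class by the method of Scholtes [16], which replaces orthogonality by

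$$G_i(x_i(T))\,G_j(x_j(T))\le\theta\qquad ij\in\mathcal E \tag{U$_\theta$}$$

and drives $\theta$ to zero. They prove that global minimizers of the relaxed problems accumulate at global minimizers. For bounded sequences of Karush–Kuhn–Tucker (KKT) points, they obtain C-stationary limits under a constraint qualification. Their second experiment [2, Sect. 4.3] is (MAC) with two agents and one edge. There, they start at the solution of the convex problem and warm-start each relaxed problem at the preceding solution. They observe that a local solver then returns *global* minimizers.

We ask whether this is a coincidence, and what remains of it for $N$ agents. Besides the *unscaled scheme* (U$_\theta$), we consider the *scaled scheme*

$$G_i(x_i(T))\,G_j(x_j(T))\le\theta\,c_ic_j\qquad ij\in\mathcal E. \tag{S$_\theta$}$$

The two agree up to a reparametrization if $c_ic_j$ is the same on all edges, e.g., for one edge or for identical agents with identical targets. We model warm starts by *paths*, i.e., continuous maps which assign to each $\theta>0$ a KKT point of the relaxed problem. Every path starts at the solution of the convex problem, see Lemma 2.2. Our main findings are the following.

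1. The paths of the scaled scheme correspond bijectively to the half-integral solutions of a weighted fractional vertex cover problem on $\Gamma$. The entries of the cover are the orders in $\theta$ at which the gaps vanish (Theorem 3.2). We also determine which paths consist of local minimizers (Theorem 3.3).
2. Every path of the scaled scheme ends with at most twice the optimal excess cost, and the factor 2 is sharp. If $\Gamma$ is bipartite, every path of local minimizers consists of global minimizers (Corollary 3.1, Sect. 4.2).
3. For the unscaled scheme and agents which differ only in their targets, the worst-case factor lies between $\frac14\ln N$ and $\frac14\ln N+O(\ln\ln N)$. For general agents, it is at least $N-1$. Both lower bounds arise on stars, which the scaled scheme solves exactly (Theorem 3.4, Sect. 4.3).

The existing theory of Scholtes' method covers stationarity of limits [7,16], local rates [14], and local uniqueness and Morse indices for small $\theta$ [9]; see [13] for a recent solver. Such results cannot bound the cost of the limit, see Remark 2.2. We are not aware of an earlier approximation guarantee for the method.

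The combinatorial ingredients of our analysis are classical. Half-integral covers were studied by Nemhauser and Trotter [10], and those with the most integer entries by Picard and Queyranne [12]. Rounding a fractional cover gives the factor 2 of Hochbaum [6]. No smaller constant is achievable in polynomial time under the unique games conjecture [8], and plain NP-hardness has recently been announced in [11]. The least-norm cover of Sect. 2 is a form of the bottleneck decomposition [17] and of the matching skeleton [5]. The idea that one such decomposition serves many separable convex objectives goes back to [4]. Vertex covers are used in [3] to build convex relaxations of complementarity constraints.

Closest in spirit is the work of Sanghavi, Shah, and Willsky [15]. They show that max-product message passing, started at its natural initial point, solves the same linear program whenever it converges, although it has other fixed points. Our contribution is the analysis of Scholtes' scheme, not a better algorithm for vertex cover.

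In Sect. 2, we reduce (MAC) to the gaps and collect facts on covers. Section 3 treats first the scaled and then the unscaled scheme. Section 4 provides the examples for the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

We first eliminate the dynamics. Let $\mathtt S_i$ be the control-to-state operator of agent $i$. The space $\mathcal U_i:=\{u\mid \mathbf D_i(\mathtt S_iu)(T)=0\}$ is a Hilbert space with the inner product
$$\langle u,u'\rangle_i:=\langle\mathtt S_iu,\mathtt S_iu'\rangle_{L^2}+\sigma_i\langle u,u'\rangle_{L^2}.$$
Let $\hat u_i$ minimize $J_i(\mathtt S_iu,u)$ on $\mathcal U_i$. By Assumption 1.1, the continuous functional $\ell_i(u):=\mathbf g_i^\top(\mathtt S_iu)(T)$ is nonzero on $\mathcal U_i$. Let $u_i^\circ$ be the element of least norm with $\ell_i(u_i^\circ)=1$, and set
$$q_i:=\tfrac12\|u_i^\circ\|_i^2,\qquad w_i:=q_ic_i^2 .$$
We denote the gaps by $y_i:=G_i(x_i(T))$ and the normalized gaps by $v_i:=y_i/c_i$. In either set of coordinates, we write

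$$F:=\sum_{i\in\mathcal V}q_i(c_i-y_i)^2=\sum_{i\in\mathcal V}w_i(1-v_i)^2 .$$

**Lemma 2.1** *The KKT points, local minimizers, and global minimizers of (MAC) and of its relaxations are given by $u_i=\hat u_i+(y_i-c_i)u_i^\circ$, where $y$ is a point of the same type for the minimization of $F$ subject to $y\ge0$ and the respective constraints on the products $y_iy_j$. The excess cost of such a point equals $F$.*

***Proof*** Each $u_i\in\mathcal U_i$ has a unique representation $u_i=\hat u_i+(y_i-c_i)u_i^\circ+\tilde u_i$ with $\tilde u_i\in\ker\ell_i$. Since $u_i^\circ$ is orthogonal to $\ker\ell_i$, the excess cost is
$$\tfrac12\sum_i\|u_i-\hat u_i\|_i^2=F+\tfrac12\sum_i\|\tilde u_i\|_i^2.$$
The remaining constraints do not involve $\tilde u$, and the claim follows. □

We work with $y$ or $v$ from now on. By Lemma 2.1, convergence of the gaps implies norm convergence of the controls in $L^2$ and of the states in $H^1$.

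***Remark 2.1*** The condition $c_i>0$ only removes trivial agents. If $c_i\le0$, then $y_i=0$ at every KKT point of a relaxed problem, since decreasing a positive $y_i$ is a feasible descent direction. Such agents can be deleted, together with those which become isolated.

Set $\psi(a):=a(1-a)$. The next lemma puts the KKT conditions into the form we need.

**Lemma 2.2** *Let $\theta>0$. A feasible point of (U$_\theta$) or (S$_\theta$) is a KKT point if and only if $y>0$ and there is $\lambda\in\mathbb R^{\mathcal E}_+$, vanishing on inactive edges, such that*

$$q_iy_i(c_i-y_i)=w_i\psi(v_i)=\sum_{e\ni i}\lambda_e\qquad i\in\mathcal V. \tag{1}$$

*Local minimizers are KKT points. If $y=c$ is feasible, it is the only KKT point. For $\theta<1$, all KKT points of (S$_\theta$) satisfy $v\in(\theta,1)^N$.*

***Proof*** If $y_i=0$, then all edges at $i$ are inactive and $\partial F/\partial y_i<0$. Hence, $y$ is neither a KKT point nor a local minimizer. If $y>0$, the direction $-y$ verifies the Mangasarian–Fromovitz condition. Stationarity then reads $2q_i(c_i-y_i)=\sum_{j}\xi_{ij}y_j$, which is (1) with $\lambda_{ij}:=\xi_{ij}y_iy_j/2$.

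By (1), we have $y\le c$, with strict inequality at both ends of any edge with $\lambda_e>0$. If $c$ is feasible, such an edge cannot be active, so $\lambda=0$ and $y=c$.

Finally, consider (S$_\theta$) with $\theta<1$. If $v_j<1$, then $\lambda_{jk}>0$ for some $k$, and so $v_j=\theta/v_k>\theta$. Thus, $v_j>\theta$ for all $j$. Since each $i$ has a neighbor $j$, we get $v_i\le\theta/v_j<1$. □

Write $w(A):=\sum_{i\in A}w_i$. A vector $v\ge0$ is feasible to (MAC) if and only if its zero set is a vertex cover of $\Gamma$. At a local minimizer, each positive $v_i$ equals 1, and each $i$ with $v_i=0$ has a neighbor $j$ with $v_j>0$. Conversely, these conditions force all nearby feasible points to have the same zero set. The local minimizers are therefore strict and correspond to the inclusion-minimal vertex covers $C$, with excess cost $w(C)$. In particular, the optimal excess cost $\tau$ is the minimum weight of a vertex cover.

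***Remark 2.2*** Minimizing over a small closed ball shows that every strict local minimizer of (MAC) is a limit of local minimizers of the relaxed problems. Already for one edge, its excess cost can exceed $\tau$ by an arbitrary factor. Any guarantee must therefore come from the warm start.

Let $\tau^*\le\tau$ be the optimal value of the fractional vertex cover problem

$$\textstyle\sum_i w_iz_i\to\min,\qquad z\ge0,\qquad z_i+z_j\ge1\quad (ij\in\mathcal E). \tag{LP}$$

We denote by $\mathcal Z$ the set of its solutions in $\{0,\frac12,1\}^N$, and put $U_z:=\{i\mid z_i=\frac12\}$.

Furthermore, let $s$ be the unique minimizer of $\sum_iw_is_i^2$ subject to $s_i+s_j\ge1$ for $ij\in\mathcal E$. Among the feasible points, $s$ is characterized by the existence of $\mu\in\mathbb R_+^{\mathcal E}$ with

$$w_is_i=\sum_{e\ni i}\mu_e\quad(i\in\mathcal V),\qquad \mu_{ij}>0\ \Longrightarrow\ s_i+s_j=1. \tag{2}$$

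We fix such a $\mu$ and set $\mathcal E_\mu:=\{e\mid\mu_e>0\}$. By (2), $s\ge0$, and each $i$ with $s_i>0$ has a neighbor $j$ with $s_j=1-s_i>0$. Hence, all $s_i$ are smaller than 1, and feasibility gives $s\in(0,1)^N$. In particular, every vertex lies on an edge of $\mathcal E_\mu$.

Let $\mathcal V^-$, $\mathcal V^0$, and $\mathcal V^+$ be the sets on which $s_i<\frac12$, $s_i=\frac12$, and $s_i>\frac12$, respectively. All neighbors of $\mathcal V^-$ lie in $\mathcal V^+$. Define $\operatorname{rd}(a):=0,\frac12,1$ for $a<\frac12$, $a=\frac12$, $a>\frac12$, respectively, and apply this function to vectors entrywise.

**Lemma 2.3** *A feasible point $z$ solves (LP) if and only if $z=0$ on $\mathcal V^-$ and $z_i+z_j=1$ for all $ij\in\mathcal E_\mu$. In this case, $z=1$ on $\mathcal V^+$ and $\operatorname{rd}(z)\in\mathcal Z$. Moreover, $z^\circ:=\operatorname{rd}(s)$ belongs to $\mathcal Z$.*

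***Proof*** Put $\pi_{ij}:=\mu_{ij}/\max(s_i,s_j)$. By (2), $\sum_{e\ni i}\pi_e=w_is_i/\max(s_i,1-s_i)$. This number is smaller than $w_i$ on $\mathcal V^-$ and equals $w_i$ elsewhere. Hence, every feasible $z$ satisfies
$$\sum_iw_iz_i\ge\sum_{ij\in\mathcal E}\pi_{ij}(z_i+z_j)\ge\sum_{e\in\mathcal E}\pi_e,$$
with equality exactly under the stated conditions. The function $\operatorname{rd}$ preserves the relations $a+b\ge1$ and $a+b=1$. Thus, $z^\circ$ attains equality, and so does $\operatorname{rd}(z)$ whenever $z$ does. Finally, each vertex of $\mathcal V^+$ is joined to $\mathcal V^-$ by an edge of $\mathcal E_\mu$. □

***Remark 2.3*** If $\Gamma$ is bipartite, replace the entries $\frac12$ of $z^\circ$ by 0 in one color class and by 1 in the other. By Lemma 2.3, the result solves (LP). This recovers the classical identity $\tau=\tau^*$.

## 3 The paths of Scholtes' relaxation technique

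### 3.1 The scaled scheme

In normalized gaps, (S$_\theta$) reads $v_iv_j\le\theta$. For $\theta\ge1$, the only KKT point is $v=(1,\dots,1)$. By Lemma 2.2, all KKT points tend to it as $\theta\uparrow1$, so it suffices to describe paths on $(0,1)$.

Our analysis rests on the function

$$\rho_\theta(a):=\frac{\psi(a)}{\psi(a)+\psi(\theta/a)},\qquad a\in(\theta,1),$$

which will turn out to be conserved along paths. It satisfies $\rho_\theta(\theta/a)=1-\rho_\theta(a)$. We also need the three continuous functions given by $\alpha_0=\alpha_{1/2}=\alpha_1:=\sqrt\theta$ for $\theta\ge\frac14$ and by

$$\alpha_0(\theta):=\tfrac12\big(1+\sqrt{1-4\theta}\big),\quad \alpha_{1/2}(\theta):=\sqrt\theta,\quad \alpha_1(\theta):=\tfrac12\big(1-\sqrt{1-4\theta}\big)$$

for $\theta<\frac14$. Note that $\alpha_\zeta\alpha_{1-\zeta}=\theta$, and that $\alpha_\zeta(\theta)/\theta^\zeta\to1$ as $\theta\downarrow0$.

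**Lemma 3.1** *Let $\theta\in(0,1)$.*

1. *We have $\rho_\theta(a)=\frac12$ if and only if $a\in\{\alpha_0,\alpha_{1/2},\alpha_1\}$, and $\rho_\theta\ge\frac12$ on $[\sqrt\theta,\alpha_0]$.*
2. *The function $\rho_\theta$ maps $(\theta,\alpha_1)$ onto $(\frac12,1)$ and $(\alpha_0,1)$ onto $(0,\frac12)$, strictly decreasingly. Its inverse $\varphi_\theta$ on these intervals depends continuously on $\theta$ and satisfies $\varphi_\theta(r)\varphi_\theta(1-r)=\theta$.*
3. *For $r\in(0,1)$, consider the minimization of $(1-a)^2/r+(1-b)^2/(1-r)$ subject to $a,b\ge0$ and $ab\le\theta$. If $r\ne\frac12$, its only global minimizer is $(\varphi_\theta(r),\varphi_\theta(1-r))$. If $r=\frac12$, its global minimizers are $(\alpha_0,\alpha_1)$ and $(\alpha_1,\alpha_0)$.*

***Proof*** Put $b:=\theta/a$. The first assertion follows from $\psi(a)-\psi(b)=(a-b)(1-a-b)$.

On both intervals of the second assertion, we have $a+b>1$, and therefore

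$$a\frac{\mathrm d}{\mathrm da}\ln\frac{\psi(a)}{\psi(b)}=4-\frac1{1-a}-\frac1{1-b}\le4-\frac4{2-a-b}<0 .$$

Moreover, $\rho_\theta(a)\to1$ as $a\downarrow\theta$ and $\rho_\theta(a)\to0$ as $a\uparrow1$. The implicit function theorem and the symmetry of $\rho_\theta$ yield the properties of $\varphi_\theta$.

In the third assertion, a minimizer exists. Lemma 2.2 for a single edge gives $a,b\in(\theta,1)$, $ab=\theta$, and $\rho_\theta(a)=r$. If $r<\frac12$, then $a\ge b$, since otherwise exchanging $a$ and $b$ would lower the cost. By the first assertion, $a>\alpha_0$, so $a=\varphi_\theta(r)$. The case $r>\frac12$ is symmetric. For $r=\frac12$, observe that
$$(1-a)^2+(1-b)^2=(a+b-1)^2+1-2\theta$$
on the curve $ab=\theta$. This is minimal exactly for $a+b=\max(1,2\sqrt\theta)$. □

We begin with large parameters. Here, the relaxed problem has no spurious KKT points although its feasible set is not convex.

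**Theorem 3.1** *For $\theta\in[\frac14,1)$, the scaled relaxation has exactly one KKT point $v$, and $\rho_\theta(v_i)=s_i$ for all $i$. In particular, $z_i^\circ=0,\frac12,1$ if $v_i>\sqrt\theta$, $v_i=\sqrt\theta$, $v_i<\sqrt\theta$, respectively.*

***Proof*** A global minimizer exists and is a KKT point. Let $v$ be any KKT point and set $s_i':=\rho_\theta(v_i)$. Since $\theta\ge\frac14$, the function $\rho_\theta$ is strictly decreasing on all of $(\theta,1)$. Thus, $v_j\le\theta/v_i$ yields $s'_i+s'_j\ge1$, with equality on active edges. Put $\mu'_{ij}:=\lambda_{ij}/(\psi(v_i)+\psi(v_j))$. By (1),
$$\sum_{e\ni i}\mu'_e=\frac{w_i\psi(v_i)}{\psi(v_i)+\psi(\theta/v_i)}=w_is_i'.$$
Hence, $(s',\mu')$ satisfies (2), so $s'=s$. This determines $v$. □

Thus, a single KKT point, computed by any method, reveals the solution $z^\circ$ of (LP). For bipartite $\Gamma$, Remark 2.3 turns it into a global solution of (MAC).

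Below $\theta=\frac14$, further KKT points can appear and paths can branch. For $z\in\mathcal Z$, define

$$v_i^z(\theta):=\begin{cases}\varphi_\theta(s_i)&\text{if } i\notin\mathcal V^0,\\ \alpha_{z_i}(\theta)&\text{if } i\in\mathcal V^0.\end{cases}$$

**Theorem 3.2** *The map $z\mapsto v^z$ is a bijection from $\mathcal Z$ onto the set of paths of the scaled scheme, and*

$$\lim_{\theta\downarrow0}\,v_i^z(\theta)/\theta^{z_i}=1\qquad i\in\mathcal V. \tag{3}$$

***Proof*** Let $z\in\mathcal Z$ and $v:=v^z(\theta)$. We first check that each edge $ij$ satisfies $v_iv_j\le\theta$, with equality on $\mathcal E_\mu$.

- If $i,j\notin\mathcal V^0$, then $v_j\le\varphi_\theta(1-s_i)=\theta/v_i$. Equality on $\mathcal E_\mu$ follows from (2).
- If $i,j\in\mathcal V^0$, then $v_j\le\alpha_{1-z_i}=\theta/v_i$. Equality on $\mathcal E_\mu$ follows from Lemma 2.3.
- If $i\in\mathcal V^0$ and $j\notin\mathcal V^0$, then $j\in\mathcal V^+$, $ij\notin\mathcal E_\mu$, and $v_iv_j<\alpha_0\alpha_1=\theta$.

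Since $\rho_\theta(v_i)=s_i$, the multipliers $\lambda_{ij}:=\mu_{ij}(\psi(v_i)+\psi(v_j))$ satisfy (1). Hence, $v^z$ is a path.

On $\mathcal V^0$, relation (3) is clear. For $r<\frac12$, we have $\alpha_0<\varphi_\theta(r)<1$, so $\varphi_\theta(r)\to1$ and $\varphi_\theta(1-r)/\theta\to1$. Since $z=0$ on $\mathcal V^-$ and $z=1$ on $\mathcal V^+$, this proves (3), and with it injectivity.

Conversely, let $v(\cdot)$ be any path. Fix $\theta$ and $a\in(\theta,1)$, and put $A:=\{j\mid v_j=a\}$ and $B:=\{j\mid v_j=\theta/a\}$. Then

$$w(A)\,\psi(a)=w(B)\,\psi(\theta/a). \tag{4}$$

This is trivial for $a=\sqrt\theta$. Otherwise, every active edge which meets $A\cup B$ joins $A$ and $B$, and (4) follows by summing (1) over both sets.

Taking $a=v_i(\theta)$, we obtain $\rho_\theta(v_i(\theta))=w(B)/(w(A)+w(B))$. The right-hand side can take only finitely many values, while the left-hand side is continuous in $\theta$. It is therefore constant, and Theorem 3.1 gives the conservation law

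$$\rho_\theta(v_i(\theta))=s_i\qquad\text{for all }\theta\in(0,1).$$

For $i\in\mathcal V^-$, the continuous function $v_i-\alpha_0$ is positive on $[\frac14,1)$. It has no zero because $\rho_\theta(\alpha_0)=\frac12\ne s_i$. Thus, $v_i(\theta)=\varphi_\theta(s_i)$ for all $\theta$. The same argument with $\alpha_1-v_i$ applies on $\mathcal V^+$. For $i\in\mathcal V^0$, the value $v_i(\theta)$ lies on one of the three curves $\alpha_\zeta$, which are disjoint over $(0,\frac14)$. By continuity, $v_i=\alpha_{z_i}$ for a fixed $z_i\in\{0,\frac12,1\}$.

Extend $z$ by 0 on $\mathcal V^-$ and by 1 on $\mathcal V^+$. As above, $v_i(\theta)/\theta^{z_i}\to1$, so $v_iv_j\le\theta$ forces $z_i+z_j\ge1$. For $\theta<\frac14$ and $a=\alpha_0$, identity (4) shows that $\{i\in\mathcal V^0\mid z_i=0\}$ and $\{i\in\mathcal V^0\mid z_i=1\}$ have equal weight. Hence, $z$ has the same objective value in (LP) as $z^\circ$. We conclude that $z\in\mathcal Z$ and $v=v^z$. □

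Next, we identify the paths which consist of local minimizers. By Theorem 3.1, only $\theta<\frac14$ is of interest.

**Theorem 3.3** *For $z\in\mathcal Z$ and $\theta\in(0,\frac14)$, the following statements are equivalent.*

- (a) *The point $v^z(\theta)$ is a local minimizer of the scaled relaxation.*
- (b) *It is a strict local minimizer.*
- (c) *Every solution of (LP) equals $\frac12$ on $U_z$.*

*At least one $z\in\mathcal Z$ satisfies (c). If $U_z=\varnothing$, then $v^z(\theta)$ is a global minimizer.*

***Proof*** Write $U:=U_z$. By Lemma 2.3, $U\subset\mathcal V^0$, and no edge of $\mathcal E_\mu$ leaves $U$. Thus, (2) yields

$$F=\sum_{i\in U}w_i(1-v_i)^2+\sum_{ij\in\mathcal E_\mu,\ i,j\notin U}\mu_{ij}\left[\frac{(1-v_i)^2}{s_i}+\frac{(1-v_j)^2}{1-s_i}\right]. \tag{5}$$

By Lemma 3.1, $v^z(\theta)$ minimizes each bracket over the feasible set, and the minimizing pairs $(v_i,v_j)$ are isolated. This proves the last assertion. It also shows that the second sum increases strictly under every small feasible perturbation which changes a coordinate outside $U$.

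An edge which leaves $U$ ends in a vertex $j$ with $z_j=1$. It is inactive because $v_j^z\le\alpha_1<\sqrt\theta$. Substitute $v_i=\sqrt\theta\exp(d_i)$ on $U$, and call the first sum in (5) $F_U(d)$. Then $v^z(\theta)$ is a (strict) local minimizer if and only if $0$ is a (strict) local minimizer of $F_U$ on the cone
$$\mathcal K:=\{d\in\mathbb R^U\mid d_i+d_j\le0\text{ for all edges }ij\text{ inside }U\}.$$
The gradient of $F_U$ at 0 is $-2\psi(\sqrt\theta)(w_i)_{i\in U}$. Its Hessian at 0 is diagonal with the negative entries $2w_i\sqrt\theta(2\sqrt\theta-1)$. Consider the condition

$$\exists\, d\in\mathcal K\setminus\{0\}\colon\quad\textstyle\sum_{i\in U}w_id_i\ge0. \tag{6}$$

If (6) holds, then $F_U(\varepsilon d)<F_U(0)$ for small $\varepsilon>0$, and (a) fails. If (6) fails, then $F_U$ grows at least linearly on $\mathcal K$ near 0, by compactness of the unit sphere, and (b) holds.

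It remains to show that (6) is the negation of (c). Given $d$ as in (6), extend it by zero. For small $\varepsilon>0$, the vector $z-\varepsilon d$ is feasible to (LP) and costs no more than $z$, so (c) fails. Conversely, let a solution $z'$ differ from $\frac12$ somewhere on $U$, and put $d_i:=\frac12-z'_i$ for $i\in U$. Then $d\in\mathcal K\setminus\{0\}$, and (2) and Lemma 2.3 give
$$\sum_{i\in U}w_id_i=2\sum_{ij\in\mathcal E_\mu,\ i,j\in U}\mu_{ij}(d_i+d_j)=0.$$

Existence follows as in [12]. Choose $z\in\mathcal Z$ with $|U_z|$ minimal. If a solution $z'$ violated (c), we could replace $z$ on $U_z$ by $\operatorname{rd}(z')$. The result would be feasible, would belong to $\mathcal Z$ by Lemma 2.3, and would have fewer entries $\frac12$. □

We can now answer our question for the scaled scheme.

**Corollary 3.1** *As $\theta\downarrow0$, every path $v^z$ of the scaled scheme converges to a feasible point $\bar v$ of (MAC), and the following assertions hold.*

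1. *The excess cost of $\bar v$ is $\tau^*+\frac12w(U_z)\le2\tau^*\le2\tau$.*
2. *If $\bar v$ is a local minimizer of (MAC), then it is a global one, and $\tau=\tau^*$.*
3. *Let $\tau=\tau^*$, which is the case for bipartite $\Gamma$. Then every path of local minimizers consists of global minimizers. Taking limits maps these paths bijectively onto the global minimizers of (MAC).*

***Proof*** By (3), $\bar v$ is the indicator vector of $\{i\mid z_i=0\}$. Its zero set is a vertex cover of weight $\sum_iw_iz_i+\frac12w(U_z)$, and $\frac12w(U_z)\le\tau^*$. This is the first assertion.

A vertex of $U_z$ has no neighbor $j$ with $z_j=0$. Hence, this cover is inclusion-minimal only if $U_z=\varnothing$. Its weight is then $\tau^*$, which gives the second assertion.

If $\tau=\tau^*$, the integral elements of $\mathcal Z$ are exactly the indicator vectors of the minimum weight covers. In particular, such elements exist, so condition (c) of Theorem 3.3 means $U_z=\varnothing$. The third assertion follows from Theorems 3.1–3.3. □

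Paths model infinitesimal steps in $\theta$. For one natural local solver, steps of any size give the same outcome. Let $\Pi_\theta$ be the projection onto $\{p\mid p_i+p_j\le\ln\theta,\ ij\in\mathcal E\}$ with respect to the inner product $\sum_iw_ip_ip'_i$. The projected gradient method for $F$ in the variables $p=\ln v$, with step size $\frac12$, reads

$$\ln v^+=\Pi_\theta\big(\ln v+\psi(v)\big). \tag{7}$$

**Proposition 3.1** *Let $1=\theta^0>\theta^1>\dots>0$ and $v^0:=(1,\dots,1)$. For each $\nu\ge1$, the iteration (7) with $\theta=\theta^\nu$, started at $(\theta^\nu/\theta^{\nu-1})^{1/2}\,v^{\nu-1}$, converges to $v^\nu:=v^{z^\circ}(\theta^\nu)$.*

***Proof*** Call $v$ *aligned at* $\theta$ if $v_i=\chi(s_i)$ for a nonincreasing function $\chi\colon(0,1)\to(0,1]$ with $\chi(r)\chi(1-r)=\theta$. Such a point is feasible, and all edges of $\mathcal E_\mu$ are active. Each starting point in the statement is aligned at $\theta^\nu$.

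For $a\in[\theta,1]$ and $b:=\theta/a$, put $M_r(a):=a\exp\big((1-r)\psi(a)-r\psi(b)\big)$. Then
$$\frac{\partial\ln M_r(a)}{\partial\ln a}=(1-r)(1-a)(1+2a)+r(1-b)(1+2b)\ge0 .$$
Furthermore, $M_r(a)$ is nonincreasing in $r$, $M_r(1)\le1$, and $M_r(a)M_{1-r}(b)=\theta$. Thus, if $v$ is aligned, so is the point $v'$ with $v'_i:=M_{s_i}(v_i)$. By (2),
$$w_i\big(\ln v_i+\psi(v_i)-\ln v'_i\big)=w_is_i\big(\psi(v_i)+\psi(\theta/v_i)\big)=\sum_{j\colon ij\in\mathcal E_\mu}\mu_{ij}\big(\psi(v_i)+\psi(v_j)\big).$$
These are the optimality conditions of the projection, so $v^+=v'$.

If $s_i=\frac12$, then $v_i=\sqrt\theta$ throughout. If $r:=s_i<\frac12$, then $v_i\in[\sqrt\theta,1]$. On this interval, $M_r(a)-a$ has the sign of $\rho_\theta(a)-r$, where $\rho_\theta(1):=0$. By Lemma 3.1, this is the sign of $\varphi_\theta(r)-a$. Since $M_r$ is continuous and nondecreasing, its iterates converge monotonically to $\varphi_\theta(r)$. The case $s_i>\frac12$ follows by symmetry. □

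### 3.2 The unscaled scheme

For the unscaled scheme, we allow a solver to leave its branch, provided that it does not move uphill. This only strengthens the upper bound below.

**Definition 3.1** A *generalized path* assigns to each $\theta>0$ a KKT point $y(\theta)$ of the unscaled relaxation, is continuous outside a finite set, and satisfies
$$\limsup_{\vartheta\uparrow\theta}F(y(\vartheta))\le\liminf_{\vartheta\downarrow\theta}F(y(\vartheta))$$
at each point $\theta$ of this set.

Every path is a generalized path. So is every semialgebraic selection of global minimizers, since the optimal value is continuous in $\theta$. In particular, generalized paths exist.

The numbers $q_i$ do not depend on the targets. The next theorem therefore covers agents which differ only in their targets, as in [2, Sect. 4.3].

**Theorem 3.4** *There is an absolute constant $C_0$ with the following property. If $N\ge3$ and all $q_i$ are equal, then every generalized path of the unscaled scheme converges, as $\theta\downarrow0$, to a feasible point of (MAC) whose excess cost is at most*

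$$\big(\tfrac14\ln N+\tfrac54\ln\ln N+C_0\big)\,\tau .$$

***Proof*** Multiplying $F$ by a constant and replacing $(c,y,\theta)$ by $(\kappa c,\kappa y,\kappa^2\theta)$, we may assume $q_i=1$ and $\tau=1$.

*Step 1: regularity.* Let $a:=y_i(\theta)$ and $b:=\theta/a$, and let $A$ and $B$ be the sets of agents with gap $a$ and $b$, respectively. As in (4), either $a^2=\theta$ or
$$\sum_{j\in A}a(c_j-a)=\sum_{j\in B}b(c_j-b).$$
After multiplication by $a^2$, the latter is a polynomial equation in $(\theta,a)$ with leading term $-|A|a^4$. There are only finitely many pairs $(A,B)$. Hence, $P(\theta,y_i(\theta))=0$ for one square-free polynomial $P$ which is monic in $a$.

The roots of $P(\theta,\cdot)$ are simple outside the finitely many zeros of its discriminant. Thus, $y$ is continuously differentiable outside a finite set, which we disregard from now on. The cluster points of the bounded function $y_i$ at $\theta=0$ form an interval of roots of $P(0,\cdot)$. Consequently, $y(\theta)$ converges, and its limit is feasible to (MAC).

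*Step 2: the cost as an integral.* If $ij$ is active at $\theta$, then $\vartheta\mapsto y_i(\vartheta)y_j(\vartheta)-\vartheta$ is maximal at $\theta$. This gives $y_i'/y_i+y_j'/y_j=1/\theta$. By (1),

$$\frac{\mathrm d}{\mathrm d\theta}F(y(\theta))=-2\sum_{ij\in\mathcal E}\lambda_{ij}\Big(\frac{y_i'}{y_i}+\frac{y_j'}{y_j}\Big)=-\frac{2\Lambda(\theta)}\theta,$$

where $\Lambda:=\sum_e\lambda_e=\frac12\sum_iy_i(c_i-y_i)$. We have $F=0$ for large $\theta$, and jumps do not increase $F$ as $\theta$ decreases. Therefore, the finite number $\Phi:=\sup_\theta F(y(\theta))$ satisfies

$$\Phi\le2\int_0^\infty\Lambda(\theta)\,\frac{\mathrm d\theta}\theta. \tag{8}$$

We now construct a majorant of $\Lambda$. Fix $\delta\in(0,1)$ and a vertex cover $C$ with $\sum_{i\in C}c_i^2=1$. For each edge, choose an endpoint in $C$ as its *owner*. At a given $\theta$, call an active edge *light* if its other endpoint has gap at most $\delta$, and *heavy* otherwise.

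*Step 3: light edges.* Owners have gap at most 1, so light edges exist only for $\theta\le\delta$. Each light edge has an endpoint with gap at most $\min(\delta,\sqrt\theta)$. Sum (1) over all vertices with this property and use $\sum_i(c_i-y_i)\le\sqrt{N\Phi}$. It follows that the light edges contribute at most $\min(\delta,\sqrt\theta)\sqrt{N\Phi}$ to $\Lambda$. Moreover,

$$\int_0^\delta\min(\delta,\sqrt\theta)\,\frac{\mathrm d\theta}\theta=\delta\big(2+\ln\tfrac1\delta\big).$$

*Step 4: heavy edges.* For $i\in C$, let $\bar c_i$ be the largest $c_k$ among the neighbors $k$ of $i$. Put
$$L_i:=\max(\delta,\bar c_i-\sqrt\Phi),\qquad R:=1+\sqrt\Phi/\delta.$$
Suppose that $i$ owns a heavy edge $ij$. For every neighbor $k$ of $i$, we have $y_j=\theta/y_i\ge y_k\ge c_k-\sqrt\Phi$. Hence, $L_i\le y_j\le\bar c_i\le RL_i$. This gives $y_i\le\theta/L_i$ and $\theta\le c_iRL_i$. By (1), the heavy edges owned by $i$ contribute at most $\min(c_i^2/4,\,c_i\theta/L_i)$ to $\Lambda$, and

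$$\int_0^{c_iRL_i}\min\Big(\frac{c_i^2}4,\frac{c_i\theta}{L_i}\Big)\frac{\mathrm d\theta}\theta=\frac{c_i^2}4\big(1+\ln(4R)\big).$$

*Step 5: conclusion.* Summing over $i\in C$ and inserting both bounds into (8), we find

$$\Phi\le\tfrac12\big(1+\ln(4R)\big)+2\delta\big(2+\ln\tfrac1\delta\big)\sqrt{N\Phi}.$$

Choose $\delta:=N^{-1/2}(\ln N)^{-2}$ and use $R\le(1+\sqrt\Phi)/\delta$. With an absolute constant $C_1$, we obtain

$$\Phi\le\tfrac14\ln N+\ln\ln N+\tfrac12\ln\big(1+\sqrt\Phi\big)+C_1\Big(1+\frac{\sqrt\Phi}{\ln N}\Big).$$

Since $\ln(1+\sqrt\Phi)\le\sqrt\Phi$, this first gives $\Phi=O(\ln N)$ with an absolute implied constant. Inserting this estimate into the right-hand side proves the claim. □

## 4 Examples

### 4.1 Realization of the data

We specify the examples by $\Gamma$, $q$, and $c$, so we first check that such data can be realized. In the model of [2, Sect. 4.3], all agents are double integrators with zero terminal speed, the gap is one minus the terminal position, and $\mathbf u_{\mathrm d,i}=0$. All $q_i$ then have a common value, which has no influence on paths or cost ratios.

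We have $\ell_i=\langle\cdot,u_i^\circ\rangle_i/(2q_i)$, and the optimality condition for $\hat u_i$ gives
$$c_i=1+\frac{\langle\mathbf x_{\mathrm d,i},\mathtt S_iu_i^\circ\rangle_{L^2}}{2q_i}.$$
The position component of $\mathtt S_iu_i^\circ$ is continuous and nonzero at $T$. Taking multiples of it as the desired position, we can produce any $c_i$. Finally, multiplying $G_i$ by $\kappa>0$ replaces $(q_i,c_i)$ by $(q_i/\kappa^2,\kappa c_i)$. With such factors, all positive data $q$ and $c$ occur.

### 4.2 Example 1

Let $\Gamma$ be a single edge, as in the experiment of [2]. Both schemes coincide, and by Corollary 3.1, every path of local minimizers consists of global minimizers. For the undiscretized model, the behavior observed in [2] is therefore no coincidence. If $w_1=w_2$, then $\mathcal Z$ has three elements, and the corresponding paths separate at $\theta=\frac14$. Thus, the threshold in Theorem 3.1 is sharp.

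Now let $\Gamma$ be a cycle of odd length $N$ with $q_i=c_i=1$. Again, both schemes coincide. We have $s_i=\frac12$ and $\mu_e=\frac14$ throughout, so $\mathcal Z=\{(\frac12,\dots,\frac12)\}$ by Lemma 2.3. The only path is $v_i=\sqrt\theta$, and it consists of strict local minimizers by Theorem 3.3. Its limit has excess cost $N$, while $\tau=(N+1)/2$. Hence, the factor 2 in Corollary 3.1 cannot be improved.

### 4.3 Example 2

Let $\Gamma$ be the star with center $0$ and leaves $1,\dots,d$, where $d:=N-1$. Let $q_0=c_0=1$ and $c_1>\dots>c_d>0$. The center alone is a vertex cover, so $\tau\le1$. Put
$$P_l:=\sum_{j=1}^lq_jc_j,\qquad Q_l:=\sum_{j=1}^lq_j.$$

**Proposition 4.1** *If $P_l^2<Q_l$ for $l=1,\dots,d$, then the unscaled scheme has exactly one path. It consists of strict local minimizers, and its limit has excess cost $\sum_{j=1}^dq_jc_j^2$.*

***Proof*** Write $a:=y_0$ and $b:=\theta/a$, and define
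$$h(b):=\sum_{j=1}^dq_j\,b\max(c_j-b,0),\qquad k_\theta(a):=h(\theta/a)-\psi(a).$$
By Lemma 2.2, the KKT points are given by $a>0$, $y_j=\min(c_j,b)$, and $k_\theta(a)=0$.

The function $h$ vanishes for $b\ge c_1$. Set $c_{d+1}:=0$. For positive $b$ in the piece $[c_{l+1},c_l]$, $1\le l\le d$, the hypothesis gives
$$h(b)=P_lb-Q_lb^2<\psi(\eta),\qquad\text{where }\eta:=\sqrt{Q_l}\,b.$$
In particular, $h<\frac14$, so $k_\theta(\frac12)<0$ for all $\theta$. Moreover, $k_\theta(a)>0$ for $a>1$.

Let $a\in(\frac12,1]$ be a zero of $k_\theta$. If $b$ lies in the $l$-th piece, then $\psi(a)<\psi(\eta)$, so $\eta>1-a$. The derivative of $k_\theta$ along this piece satisfies
$$a\,k_\theta'(a)=\eta^2+a^2-2\psi(a)>(2a-1)^2>0.$$
Along the piece $b\ge c_1$, we have $k'_\theta(a)=2a-1>0$. Thus, both one-sided derivatives are positive at every such zero. It follows that $k_\theta$ has exactly one zero $a(\theta)$ in $(\frac12,1]$. By uniqueness and compactness, $a(\theta)$ is continuous and defines a path. Any path has $a=1$ for large $\theta$ and never meets $a=\frac12$, so there is no other one.

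For fixed $a>0$, the unique best feasible choice of the leaves is $y_j=\min(c_j,b)$. The resulting cost has derivative $2k_\theta(a)/a$ with respect to $a$. Hence, the path consists of strict local minimizers. As $\theta\downarrow0$, we have $b\le2\theta\to0$ and $\psi(a)=h(b)\to0$. Therefore, $y(\theta)\to(1,0,\dots,0)$. □

First, take $q_j=1$ and $c_j=1/(2\sqrt j)$. Since $c_j<\sqrt j-\sqrt{j-1}$, we have $P_l^2<l=Q_l$. The only path ends with excess cost

$$\frac14\sum_{j=1}^{N-1}\frac1j>\frac14\ln N\ge\frac{\tau}{4}\ln N .$$

Thus, the leading term in Theorem 3.4 is sharp, including its constant.

Second, fix $\varepsilon\in(0,1)$, and take $c_j=K^{-j}$ and $q_j=(1-\varepsilon)K^{2j}$ with $K>1$. Then $P_l\le(1-\varepsilon)K^{l+1}/(K-1)$ and $Q_l\ge(1-\varepsilon)K^{2l}$. The hypothesis of Proposition 4.1 holds for large $K$, and the only path ends with excess cost $(1-\varepsilon)(N-1)$. Hence, the assumption of equal $q_i$ cannot be dropped from Theorem 3.4.

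Stars are bipartite. In both cases, every path of local minimizers of the scaled scheme therefore ends in a global solution.

## 5 Conclusions

For decoupled linear-quadratic agents with one affine gap each, the warm-started Scholtes scheme admits a global analysis. After scaling each constraint by its initial violation, a conservation law ties its paths to the half-integral optimal fractional vertex covers. This gives the sharp factor 2 for the excess cost and, along paths of local minimizers, global optimality on bipartite graphs. Without scaling, the worst-case factor is $(\frac14+o(1))\ln N$ even if the agents differ only in their targets. The scaling is available at no extra cost, since the numbers $c_ic_j$ can be read off the convex solution which serves as the starting point.

Our proofs use the separability of the reduced cost, so they do not cover coupled dynamics, several gaps per agent, or control constraints. Warm starts with finite steps in $\theta$ were analyzed only for the solver (7). Whether comparable guarantees hold for interior-point solvers remains open.
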